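# SHALLOW OPTIMAL BASES AND THE PRICE OF THE NETWORK AUGMENTING PATH STRUCTURE IN RANDOM ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much the shape of an optimal basis tree can be improved by giving up the network augmenting path (NAP), or strongly feasible, structure. The setting is the complete, uncapacitated $n\times n$ assignment problem with independent exponential costs. With probability tending to one, every optimal basis that can be given the NAP structure has mean subtree size of order at least $\sqrt{n/\log n}$. The minimum over all optimal bases is of order $\log n$ in probability. This is shown by a construction and a matching lower bound. The results concern optimal bases, not the running time of a complete simplex calculation.

## 1. INTRODUCTION

This paper compares the bases admitted by the NAP algorithm of Barr, Elam, Glover and Klingman [2] with the bases it discards. NAP bases are the strongly feasible bases of Cunningham [6], and for assignment problems they are the alternating path bases of [3].

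Since some optimal basis has this structure, the restriction costs nothing in objective value. The work in a pivot, however, depends on the shape of the tree, because a path must be traced and the potentials of a subtree updated. On the largest problems tested in [2], the NAP code updated somewhat larger subtrees than its competitor and took longer per nondegenerate pivot. It is natural to ask how much better a discarded basis can be. Following [2], a basis is called *NAP equivalent* if it acquires the NAP structure after a change of root, an interchange of forward and reverse leeway, or both.

For the assignment problem with independent exponential costs of mean one, the following results are proved. In the last two, $\varepsilon>0$ is arbitrary and $n$ is large.

(1) With probability tending to one, every optimal NAP equivalent basis has mean subtree size at least a constant times $\sqrt{n/\log n}$.

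(2) With probability at least $1-\varepsilon$, some optimal basis has mean subtree size at most $C_\varepsilon\log n$.

(3) With probability at least $1-\varepsilon$, every optimal basis has mean subtree size at least $\kappa_\varepsilon\log n$, where $\kappa_\varepsilon>0$.

Earlier probabilistic work has concentrated on the optimal NAP basis itself. The distribution of its potentials is due to Nair, Prabhakar and Sharma [14]. Its tree is studied in [5]. Exact laws for it are derived by Mordant [13] and in [7], and Remark 2 below follows their approach. The exponent 1/2 in the first result is to be expected from the theory of random spanning trees [1, 12] and from the experiments on random matchings in [9].

The second and third results are the main contribution. The freedom to choose among degenerate bases has been used to reduce pivot counts [4, 10], but the least depth attainable in this way does not appear to have been determined before.

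## 2. BACKGROUND

The *assignment problem* is

$$\text{Minimize }\sum_{i,j}c_{ij}x_{ij}\quad\text{subject to}\quad\sum_jx_{ij}=1,\quad\sum_ix_{ij}=1,\quad x_{ij}\ge0.$$

There are $n$ origins $i$ and $n$ destinations $j$. The costs are independent exponential variables of mean one. Almost surely, distinct matchings have distinct costs, and this is assumed throughout.

A basis is a spanning tree on the $2n$ nodes. It is *optimal* if it contains an assignment and its potentials, defined by $u_i+v_j=c_{ij}$ on basic arcs, satisfy $u_i+v_j\le c_{ij}$ on all arcs.

In a rooted tree, the average number of descendants of a node, itself included, is one plus the average depth. The *mean subtree size* $\sigma(B)$ is the least value of this average over all choices of root for $B$. The mean distance between two nodes lies between $\sigma(B)-1$ and $2\sigma(B)$. Thus $\sigma(B)$ also measures the length of basis equivalent paths.

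The letters $C$ and $\kappa$ denote large and small positive constants, which may change from line to line, and $n$ is always taken sufficiently large.

### The Optimal NAP Basis

In an uncapacitated problem, a feasible rooted basis is a NAP basis when every basic arc with zero flow points toward the root. Interchanging the leeways makes these arcs point away from the root.

**Remark 1:** For each origin $o$ there is exactly one optimal NAP basis rooted at $o$. These bases, and their counterparts with origins and destinations interchanged, are all the optimal NAP equivalent bases.

**Proof:** The root can be moved across an arc of unit flow. It may therefore be taken to be an origin, or a destination if the leeways are interchanged.

With root $o$, the NAP condition says that each destination is a child of the origin assigned to it. Equivalently, $o$ has degree one and the other origins have degree two. An optimal basis of this kind exists by the finiteness of the NAP algorithm [2].

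For each destination $j$, such a basis contains a matching of the origins other than $o$ to the destinations other than $j$. The potentials show that it is the cheapest such matching. These matchings cover every basic arc except the one at $o$, which minimizes $c_{oj}-v_j$. Hence the basis is unique. ∎

Fix $o$ and this basis, with potentials $u,v$. Each origin other than $o$ joins two destinations, so these origins form the edges of a tree $T$ on the set $V$ of destinations. Root $T$ at the destination $x_0$ assigned to $o$. Put

$$F(t)=\exp\Big(-\sum_y(t+v_y)^+\Big),\qquad d_x=F(-v_x),\qquad w_x=\int_{-v_x}^\infty F(t)\,dt.$$

Let $w(x,y)=\min(w_x,w_y)$, including when $x=y$, and let $w(x,U)=\sum_{y\in U}w(x,y)$.

**Remark 2:**

(a) Given $v$, the probability of $T$ is proportional to the product of its edge weights $w(x,y)$. Independently of $T$, the root is $x$ with probability $w_x$.

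(b) Given the basis and its potentials, the nonbasic reduced costs are $(-u_i-v_j)^+$ plus independent exponential variables of mean one.

(c) One has $w(x,V)=d_x$ and $\sum_yw_y=1$. The total weight of the spanning trees on a set $U$ is

$$Z(U)=\frac{\prod_{x\in U}w(x,U)}{|U|\sum_{y\in U}w_y}.$$

(d) Number the destinations so that $v_1<\dots<v_n$. The gaps $v_{k+1}-v_k$ are independent exponential variables of rates $k(n-k)$. Consequently $d_1,\dots,d_{n-1}$ are uniform order statistics on $[0,1]$, and $d_n=1$.

**Proof:** For a fixed basis, the map from basic costs to potentials, with one potential set to zero, is unimodular. Integrate out the nonbasic costs subject to optimality. What remains is a factor $F(u_i)$ for each origin, with the constraint $u_i+v_j\ge0$ on basic arcs. This gives (b), and integrating over the $u_i$ gives (a).

Since $-F'(t)=F(t)\,\#\{y:t+v_y>0\}$, one has $w(x,V)=d_x$. The case $x=n$ gives $\sum_yw_y=1$. Now list $U$ in increasing order and let $k<|U|$. Consider the vector which is $0$ before position $k$, $k-|U|$ at position $k$, and $1$ afterward. It is an eigenvector of the weighted Laplacian with eigenvalue $w(x,U)$, where $x$ is the $k$th member of $U$. The matrix-tree theorem gives (c).

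The density of $v$ is therefore proportional to $\prod_xd_x=\exp(-\sum_{x<y}|v_x-v_y|)$. The gaps are thus $E_k/(k(n-k))$, with the $E_k$ independent and exponential of mean one. Then $d_k=\exp(-\sum_{l\ge k}E_l/l)$, which is the standard representation of uniform order statistics. ∎

### Regular Potentials

Let $N(z)=\#\{y:d_y\ge z\}$. Call $v$ *regular* if

$$|N(z)-n(1-z)|\le\frac{n(1-z)}{(\log n)^{1/4}}\qquad\text{for }0\le z\le1-\frac{\log^2n}{n}.$$

By Remark 2(d) and Chernoff's bound, regularity fails with probability smaller than any power of $1/n$.

Define transition probabilities $p(x,y)=w(x,y)/d_x$, and write $p_y=p(y,y)$. Substituting $z=F(t)$ gives $w_y=\int_0^{d_y}dz/N(z)$. Thus $p_y$ increases with $y$, and

$$d_y/n\le p(x,y)\le\min(p_x,p_y).\tag{1}$$

Let $v$ be regular, and put $\psi(z)=-z^{-1}\log(1-z)$. Then $np_y\le(1+o(1))\psi(d_y)$ for all but $O(\log^2n)$ destinations, and $np_y\le2\log^2n$ for all of them. Since $\int_0^1\psi=\pi^2/6$ and $\psi^2$ is integrable,

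$$\max_yp_y\le\frac{2\log^2n}{n},\qquad\sum_yp_y\le2,\qquad\sum_yp_y^2\le\frac Cn.\tag{2}$$

In particular, every column sum of $p$ is at most 2. By Cauchy-Schwarz there is a constant $\beta\in(0,1/1000)$ such that $\sum_{y\in Q}p_y\le1/2$ whenever $|Q|\le\beta n$.

The first $\lfloor n/100\rfloor$ destinations are called *low* and the others *high*. For regular $v$,

$$d_y\ge\tfrac1{200}\ \ (y\text{ high}),\qquad\sum_{y\text{ low}}p_y\le\tfrac1{10},\qquad\sum_xp(x,y)\le\tfrac1{10}\ \ (y\text{ low}).\tag{3}$$

The last inequality follows from $p(x,y)\le p_y\min(1,d_y/d_x)$ and $\psi(.01)(.01)(1+\log100)<.06$.

Finally, put $\alpha_x=n|v_x-v_{\lfloor n/100\rfloor}|$. Summing gaps bounds the $L^2$ norm of $\alpha_k$ by $C\log(en/\min(k,n+1-k))$. Hence

$$\mathbb E\sum_x(1+\alpha_x)^2\le Cn.\tag{4}$$

### Levels and Links

Every optimal basis contains the optimal assignment. From now on a *node* is a destination $x$ together with its assigned origin $i(x)$. For $x\ne y$, the arc $(i(y),x)$ is called the *link* $x\to y$. Its *length* is

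$$r(x,y)=n\,(c_{i(y),x}-u_{i(y)}-v_x)\ge0.$$

The *tree links*, from parents to children in $T$, have length zero. Given the NAP basis and its potentials, every other link has length equal to a known *offset* plus an independent exponential variable of mean $n$. Since $u_{i(y)}+v_y\ge0$, the offset of $x\to y$ is at most $n(v_y-v_x)^+$. When $y$ is low, the offset is therefore at most $\alpha_x$, and it is zero if $x$ is high.

The optimal dual solutions are obtained by adding $\lambda_x/n$ to $v_x$ and subtracting it from $u_{i(x)}$, where the *levels* $\lambda_x$ satisfy

$$\lambda_x-\lambda_y\le r(x,y)\quad\text{for every link }x\to y.\tag{5}$$

A link is *tight* if equality holds. Optimal bases correspond to spanning trees of tight links, with directions ignored. A distance of $k$ links corresponds to between $k$ and $2k+1$ arcs.

Let $\rho$ denote shortest directed distance for the lengths $r$. Levels on a set $S$ are *consistent* if $\lambda_x-\lambda_y\le\rho(x,y)$ throughout $S$. Their *forward* and *backward extensions* are, respectively,

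$$\lambda_y=\max_{x\in S}\big(\lambda_x-\rho(x,y)\big),\qquad\lambda_y=\min_{x\in S}\big(\lambda_x+\rho(y,x)\big).$$

By the triangle inequality, both satisfy (5) and agree with the given levels on $S$. In each case a shortest path forest joins the other nodes to $S$ by tight links. Its paths leave $S$ in the forward case and end in $S$ in the backward case.

## 3. SHAPE OF THE OPTIMAL NAP BASIS

Let $T(a)$ be the subtree at $a$. Write $s(a)$ for its size, $\mathrm{ht}(a)$ for its height, and $\Lambda(a)$ for its number of low leaves. Call $a$ *small* if $s(a)\le\beta n$, and *large* otherwise. In Remark 3 and Lemmas 1 to 3, probabilities are conditional on $x_0$ and on a regular $v$.

### Comparison with a Random Mapping

Let $f$ be a random mapping of $V$ whose values $f(x)$ are chosen independently from the distributions $p(x,\cdot)$. A tree $Q$ with root $a$ is a *fringe* of $f$ if $f$ maps each node of $Q-a$ to its parent and maps every other node outside $Q$.

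**Remark 3:**

(a) When rerooted at destination $n$, the tree $T$ has the law of $f$ on $V-\{n\}$, conditioned on an event of probability $1/n$.

(b) Let $x\ne x_0$. Given all other parents, the parent of $x$ equals any specified $y\notin T(x)$ with probability at least $p(x,y)$. If $x$ is small, this probability is at most $2p(x,y)$.

(c) If $|Q|\le\beta n$, then $\Pr(T(a)=Q)\le3\Pr(Q\text{ is a fringe of }f)$.

**Proof:** The mapping forms a tree rooted at $n$ with probability $Z(V)/\prod_{x<n}d_x=1/n$, which gives (a). In (b), the conditional law is $p(x,\cdot)$ restricted to the complement of $T(x)$ and normalized.

For (c), put $U=V-Q$. The left side is zero if $x_0\in Q$. Otherwise it is the weight of $Q$ times $w(a,U)Z(U)/Z(V)$. By Remark 2(c), this equals the fringe probability times $n/(|U|\sum_{y\in U}w_y)$. This factor is at most 3, since $w_y\le p_y$. ∎

**Lemma 1:** There are integers $H=O(\sqrt{n\log n})$ and $h_0\ge\kappa\sqrt{n/\log n}$ such that the following hold with probability $1-O(n^{-3})$:

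(a) All degrees in $T$ are at most $\log n$.

(b) The diameter of $T$ is less than $H$.

(c) No set of $n/2$ or more nodes has all its mutual distances in $T$ at most $h_0$.

**Proof:** By Remark 3(a), it suffices to bound a corresponding event for $f$, at each node, by $O(n^{-5})$.

(a) The number of preimages of a node is a sum of independent indicators with total mean at most 2. Chernoff's bound applies.

(b) Follow $f$ from a node. Until a repetition occurs, each step is a fresh choice. By (3), the first $H/4$ steps give a repetition or at least $H/8$ high nodes, except with probability $e^{-\kappa H}$. Each later step hits one of these nodes with probability at least $\kappa H/n$, by (1). Thus $H/2$ steps without repetition have probability at most $e^{-\kappa H}+e^{-\kappa H^2/n}$.

(c) Such a set would lie within $h_0$ generations below its lowest common ancestor. Let $Y$ count the nodes that $f$ carries to a given node $a$ in at most $h_0$ steps. For $\eta>0$, define $G_{-1}=1$ and

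$$G_j(y)=e^\eta\prod_x\big[1+p(x,y)(G_{j-1}(x)-1)\big].$$

Expand $e^{\eta Y}$ as the sum of $(e^\eta-1)^{|X|}$ over sets $X$ of counted nodes. The paths from $X$ to $a$ form a tree, whose probability is the product of its transition probabilities. Each resulting term occurs in the expansion of $G_{h_0}(a)$, all of whose terms are nonnegative. Hence $\mathbb Ee^{\eta Y}\le G_{h_0}(a)$.

Put $\Phi_j=\sum_y(G_j(y)-1)$ and $z_y=\sum_xp(x,y)(G_{j-1}(x)-1)$. Then $G_j(y)\le e^{\eta+z_y}$, $\sum_yz_y=\Phi_{j-1}$, and $z_y\le p_y\Phi_{j-1}$. As long as every $\eta+z_y\le1$, (2) gives

$$\Phi_j\le\Phi_{j-1}+n\eta+2n\eta^2+C\Phi_{j-1}^2/n.$$

Take $\eta$ to be a small constant times $h_0^{-2}$. Induction gives $\Phi_j\le2(j+1)n\eta$ and $z_y=O(\log^2n/h_0)$ for $j\le h_0$. Therefore $G_{h_0}(a)\le e$ and $\Pr(Y\ge n/2)\le e^{1-\eta n/2}$. This is $O(n^{-5})$ when $h_0$ is a small constant times $\sqrt{n/\log n}$. ∎

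**Theorem 1:** With probability tending to one, every optimal NAP equivalent basis $B$ satisfies

$$\kappa\sqrt{n/\log n}\le\sigma(B)\le C\sqrt{n\log n}.$$

**Proof:** By a union bound, Lemma 1 applies to all $2n$ bases of Remark 1 at once. Part (b) gives the upper bound. If the mean depth from some root were at most $h_0/8$, at least $n/2$ destinations would lie within $h_0/2$ arcs of that root. This contradicts (c). ∎

### Subtrees of the NAP Basis

When Lemma 1(b) holds, there are at most $H/\beta$ large nodes, since they form a rooted tree with at most $1/\beta$ leaves. The next lemma is an analogue of Kolmogorov's estimate for critical branching processes.

**Lemma 2:** For integers $h,k\ge1$,

$$\mathbb E\,\#\{a:\mathrm{ht}(a)\ge h\}\le C(n/h+H),\qquad\mathbb E\,\#\{a:s(a)\ge k\}\le C(n/\sqrt k+H).$$

**Proof:** Let $A_h$ be the set of nodes of height at least $h$, and let $A'_h$ be its high members. Write $q_h$ and $q'_h$ for their expected sizes.

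The set $A_h$ consists of the parents of members of $A_{h-1}$. Hence $|A_{h-1}|-|A_h|$ is at least half the number of members of $A_{h-1}$ with a sibling in $A_{h-1}$. A node $x\in A_{h-1}$ has such a sibling if its parent has height at least $h$ in $T-T(x)$. Every member of $A'_h$ that is neither an ancestor nor a descendant of $x$ has such a height. When Lemma 1(b) holds, at most $2H|A'_h|$ ordered pairs from $A'_h$ are related by ancestry. Remark 3(b), (1), (3) and Jensen's inequality therefore give

$$q_{h-1}-q_h\ge\frac\kappa n\big((q'_h)^2-2Hq'_h-1\big).$$

A small node has a low parent with conditional probability at most $1/5$. Hence

$$q'_h\ge q_h-q_{h-1}/5-H/\beta-1.$$

Suppose $q_{h-1}\ge CH$ for a large constant $C$. If $q_h\ge q_{h-1}/2$, the two inequalities yield $q_{h-1}-q_h\ge\kappa q_{h-1}^2/n$. Otherwise this conclusion is immediate. So $1/q_h$ increases by at least $\kappa/n$ at each step until $q_h<CH$. This proves the first bound.

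The sizes of the subtrees of height less than $h$ sum to at most $nh$. At most $|A_h|+nh/k$ nodes therefore have $s(a)\ge k$. Take $h=\lceil\sqrt k\rceil$. ∎

**Lemma 3:** There is a constant $\gamma>0$ with the following property. Call $a$ *poor* if $T(a)$ has fewer than $\gamma s(a)$ high nodes or fewer than $\gamma s(a)$ low leaves. Then, for $k\le\beta n$,

$$\Pr(s(a)=k\text{ and }a\text{ is poor})\le Ce^{-\kappa k}.$$

**Proof:** By Remark 3(c), it is enough to treat the fringe of $f$ at $a$. Starting from $a$, take discovered nodes $y$ one at a time and reveal which undiscovered nodes map to $y$. While at most $\beta n$ nodes have been discovered, each undiscovered $x$ does so independently, with conditional probability between $p(x,y)$ and $2p(x,y)$.

The expected number of children is at most 4 for a high node and at most $1/5$ for a low node. If fewer than $k/10$ of the $k$ nodes are high, then $k-1$ children have been found although the conditional means sum to at most $.6k$. The martingale form of Chernoff's bound gives this event probability at most $Ce^{-\kappa k}$.

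At least $n/200$ low nodes remain undiscovered at all times. By (1) and (3), each high node therefore has a low child with conditional probability at least $\kappa$. Each low node is a leaf with conditional probability at least $4/5$. Two further Chernoff bounds give first $\kappa k$ low nodes and then $\gamma k$ low leaves. ∎

**Lemma 4:** For every $\varepsilon>0$ there is a $C$ such that, with probability at least $1-\varepsilon$,

$$\sum_a(\mathrm{ht}(a)+1)\le Cn\log n,\qquad\sum_a\frac{s(a)(1+\alpha_a)}{(1+\Lambda(a))^{7/8}}\le Cn.\tag{6}$$

**Proof:** For the first inequality, sum Lemma 2 over $h\le H$ and apply Markov's inequality. For the second, by (4) and Cauchy-Schwarz it suffices to bound $\sum_as(a)^2(1+\Lambda(a))^{-7/4}$ by $Cn$.

Poor small nodes contribute $O(n)$ in expectation, by Lemma 3. With probability tending to one, none of them has size above $\log^2n$.

By Lemma 1, a large subtree consists of at most $H/\beta$ large nodes and at most $(H/\beta)\log n$ small subtrees. The poor ones among these contain only $o(n)$ nodes. Hence $\Lambda(a)\ge\gamma s(a)/2$ for every large $a$.

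All remaining terms are thus at most $Cs(a)^{1/4}$. By Lemma 2, $\mathbb E\sum_as(a)^{1/4}=O(n+Hn^{1/4})=O(n)$. ∎

## 4. SHALLOW BASIS DEFINITION AND CONSTRUCTION

The construction rests on a difference of scales. A subtree of $L$ nodes offers about $L$ places to attach a new link. A change of level forced on a typical node of that subtree, however, spreads to only about $\sqrt L$ descendants. Subtrees can therefore be joined to one another with little interference.

### Fundamental Definitions

Fix a large integer $m$, independent of $n$, and set

$$L=m^{15},\quad\ell=m^{12},\quad\tau=m^{-8},\quad\Delta=(3L)^{2L},\quad\delta=\frac1{100mL^2\Delta}.$$

The symbol $\varepsilon_m$ denotes any quantity tending to zero as $m\to\infty$.

- A *piece* is a maximal subtree $T(a)$ of size at most $L$, provided it has at least $m^{13}$ nodes and $a$ is not poor. Distinct pieces are disjoint.
- A link is *short* if its length is at most $\tau$.
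- A *receptor* is a low leaf from which no short link leaves.
- A nontree link from a high node to a receptor is *hidden*. All other links are *visible*.
- The *closure* $\bar P$ of a piece $P$ is the set of nodes reachable from $P$ by visible short links.
- A piece $P$ is *clean* if it has at least $\ell$ receptors, $|\bar P|\le2L$, and at most $3L$ visible short links enter each node of $\bar P$.

Receptors are determined by links that leave low nodes. Thus, given the NAP basis, its potentials and all visible lengths, the hidden lengths are independent exponential variables of mean $n$. Note also that a hidden link can occur in a directed path of short links only as the last link.

**Lemma 5:** No node lies in the closures of more than $\Delta$ clean pieces. With probability at least $1-\varepsilon_m$, there are at least $n/(4L)$ clean pieces.

**Proof:** A node of $\bar P$ is reached from $P$ by fewer than $2L$ links inside $\bar P$. When this path is traced backward, each step offers at most $3L$ choices. This proves the first statement.

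Next it is shown that pieces cover most nodes. Condition on a regular $v$, put $h=m^7$, and let $D(a)$ count the descendants exactly $h$ generations below $a$. In a fringe of $f$, the paths from two such descendants first meet at some node $z$ after the same number $j\le h$ of steps. The $j$-step transition probabilities into $z$ sum to at most $np_z$. Remark 3(c) and (2) give

$$\mathbb E\sum_{a\text{ small}}D(a)^2\le3\Big(n+h\sum_z(np_z)^2\Big)\le Cnh.$$

By Cauchy-Schwarz and Lemma 2, the expected sum of $D(a)$ over small $a$ with $s(a)>L$ is at most $Cn(h/\sqrt L)^{1/2}=\varepsilon_mn$. By Lemma 1, only $o(n)$ nodes lie within $h$ generations below a large node. Every node not yet accounted for has an $h$th ancestor of size at most $L$. It therefore belongs to a maximal subtree of size at most $L$ whose height is at least $h$.

Each such subtree contains at least $h/2$ nodes of height at least $h/2$. By Lemma 2, the expected number of these subtrees is at most $Cn/h^2$. Those of size below $m^{13}$ thus cover at most $Cn/m$ nodes in expectation. By Lemma 3, the poor ones among the rest cover at most $\varepsilon_mn$. With probability $1-\varepsilon_m$, the pieces therefore cover $n/2$ nodes and number at least $n/(2L)$.

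It remains to show that most pieces are clean. Put $M=n^{-1}\sum_a\min(s(a),L)$. Lemma 2 gives $\mathbb EM\le C\sqrt L$, so $\tau M\le m^{-1/4}$ with probability $1-\varepsilon_m$. Fix a basis and potentials with this property, and fix a piece $P$.

Consider sequences of distinct short nontree links $b_0\to a_1,\dots,b_{k-1}\to a_k$ in which $b_0\in P$, and $b_i\in T(a_i)$ and $s(a_i)\le L$ for $0<i<k$. Give each sequence the weight $\min(s(a_k),L)$. The expected total weight is at most $L\sum_{k\ge1}(\tau M)^k=\varepsilon_mL$. If the total is below $L$, fewer than $2L$ nodes are reachable from $P$ by short links.

This reachable set is determined by the links leaving its own members. Conditional on it, when it has fewer than $2L$ nodes, the expected number of short nontree links entering it from outside is at most $2L\tau$. If that number is below $L$, the condition on entering links holds.

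Finally, each of the at least $\gamma m^{13}$ low leaves of $P$ is independently a receptor with probability at least $e^{-\tau}\ge1/2$. Thus $P$ is clean with probability $1-\varepsilon_m$. Markov's inequality completes the proof. ∎

### Generating a Shallow Basis

In each clean piece, designate $\ell$ high nodes as *exits* and $\ell$ receptors as *entrances*. The procedure has three stages. The first adapts the greedy growth of induced trees in sparse random graphs [8].

**Stage 1:**

Report failure if there are fewer than $n/(4L)$ clean pieces. Otherwise select and accept one of them, and give its nodes level $\tau$. At any moment, a clean piece is *available* if its closure is disjoint from the closures of all pieces selected so far.

Process the accepted pieces in order of acceptance. A piece $P$, of level $\lambda$, is processed by making two *trials* of the following kind.

(a) If $\lambda\ge3\tau/4$, scan the links from exits of $P$ to entrances of available pieces. Otherwise, scan the links from exits of available pieces to entrances of $P$. Skip links scanned before, and ask of each link only whether its length is at most $\tau/4$.

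(b) At the first positive answer, if there is one, reveal the length $r$ and *select* the piece $Q$ at the other end.

(c) For each accepted piece $P'$, test all other hidden links from $\bar Q$ into $P'$ and from $\bar P'$ into $Q$. If none is short, *accept* $Q$ as a child of $P$. Give it level $\lambda-r$ in the first case of (a) and $\lambda+r$ in the second.

The stage *succeeds* and stops when $\lfloor\delta n/2\rfloor$ pieces have been processed. It fails if it runs out of accepted pieces earlier.

Let $S$ be the union of the accepted pieces. Its levels lie in $[\tau/2,\tau]$. The tree links inside the pieces and the links joining the pieces form a tight tree on $S$. On success, $S$ has at least $\delta n+1$ high nodes and at least $\delta n+1$ low nodes.

**Stage 2:**

Form the forward extension from $S$, and retain the set $S'$ of nodes of positive level. The forest paths to these nodes remain in $S'$, because levels do not increase along tight links. Add these paths to the tree.

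**Stage 3:**

Form the backward extension from $S'$ to all nodes, and add its forest to the tree.

**Lemma 6:** The levels assigned in Stage 1 are consistent. With probability at least $1-\varepsilon_m$, the stage succeeds and the accepted pieces form $O(\log n)$ generations.

**Proof:** Suppose a path from $x\in S$ to $y\in S$ has length less than $\lambda_x-\lambda_y$. By splitting the path, it may be assumed to have no interior node in $S$. Its ends lie in distinct accepted pieces $P$ and $P'$, and all its links are short.

Since $\bar P$ and $\bar P'$ are disjoint, the last link is a hidden link from $\bar P$ into $P'$. By the test made when the later of these pieces was accepted, it must be the joining link. Its tail then lies in $S$, so the path consists of this one tight link. This contradiction proves consistency.

Now suppose there are at least $n/(4L)$ clean pieces. At most $\delta n+1$ are selected, and each makes at most $2L\Delta$ pieces unavailable. At least $n/(8L)$ therefore remain available throughout.

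A link scanned for $P$ has not been examined before. Indeed, scans for earlier pieces involved links with an end in one of those pieces, and tests involved links with both ends in selected closures. Each answer is thus positive with conditional probability at least $\tau/(8n)$. If fewer than two positive answers are obtained, at least $\ell^2n/(8L)$ links have been scanned. Since $\ell^2\tau/L=m$, this has probability at most $\varepsilon_m$.

A link tested for $Q$ has an end in $\bar Q$, which avoids all previously selected closures. Any earlier question about it therefore had a negative answer, and it is short with conditional probability at most $\tau/n$. At most $4L^2(\delta n+1)$ links are tested, so $Q$ is rejected with probability at most $1/m$.

Each processed piece thus gains two children with conditional probability at least $1-\varepsilon_m$. The probability that, for some $j$, more than $j/4$ of the first $j$ pieces fail to do so is at most $\sum_{j\ge1}2^j\varepsilon_m^{j/4}$, which tends to zero with $m$. Outside this event, processing $j$ pieces leaves more than $3j/2$ accepted. The stage then succeeds, and each complete generation multiplies the number accepted by at least $3/2$. ∎

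### Lengths of the Completing Paths

The NAP basis and its potentials are now fixed, and constants may depend on $m$. Let $\theta(a)$ be the least level of a node of $S'$ in $T(a)$, or $\infty$ if there is none. Tree links have length zero, so the final levels satisfy

$$0<\lambda_a\le\theta(a).$$

The next lemma shows that a node with many low leaves below it receives a level near zero.

**Lemma 7:** Condition on the lengths of $k\ge1$ given nontree links. For any node $a$ and $0<t\le\tau$,

$$\Pr(\text{Stage 1 succeeds and }\theta(a)>t)\le C^ke^{-\kappa t\Lambda(a)}.$$

**Proof:** By adjusting constants, assume that $t\le\tau/4$ and that $\Lambda(a)/k$ exceeds a large constant. The low leaves that are not tails of given links are independently receptors with probability at least $1/2$. Except with probability $e^{-\kappa\Lambda(a)}$, the set $R$ of receptors in $T(a)$ therefore has at least $\Lambda(a)/4$ members. Condition on the visible lengths.

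Discard from $R$ the heads of the given links. Discard also the nodes in the closure of the first piece, or of a clean piece containing an end of a given link. This removes at most $k+2L(2k+1)\le|R|/4$ nodes.

Any other clean piece is selected in a given trial with conditional probability at most $\ell^2\tau/n$. In one trial, the number of members of $R$ covered by the closure of such a piece is at most $2L$, and its conditional mean is at most $\Delta|R|\ell^2\tau/n$. Over at most $\delta n$ trials, these means sum to less than $|R|/100$. By Chernoff's bound, except with probability $e^{-\kappa|R|}$, at least $|R|/4$ undiscarded receptors lie outside all selected closures.

Condition on a successful Stage 1, and let $y$ be one of these receptors. All questions about hidden links into $y$ have had negative answers. Consider the event that exactly one hidden link into $y$ is short, that its tail $x$ lies in $S$, and that its length lies in $[\lambda_x-t,\lambda_x)$. This interval lies in $[\tau/4,\tau]$, and there are at least $\delta n$ choices of $x$. The event therefore has probability at least $\kappa t$, independently for different $y$.

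On this event, every path of short links from $S$ to $y$ ends with $x\to y$. By consistency, Stage 2 gives $y$ the level $\lambda_x-r(x,y)\in(0,t]$, so $\theta(a)\le t$. The probability that this happens for none of the receptors is at most $e^{-\kappa t|R|}$. ∎

**Lemma 8:** Suppose (6) holds. Let $J$ be the sum, over all nodes, of the number of links on their Stage 3 paths, with $J=0$ if Stage 1 fails. Then $\mathbb EJ\le Cn\log n$.

**Proof:** A Stage 3 path starts at a node $a_0$, descends by tree links to $b_0\in T(a_0)$, takes a nontree link to $a_1$, descends again, and so on. It has at most $\sum_i(\mathrm{ht}(a_i)+1)$ links. Charge the term for $a_k$ to the sequence $a_0,b_0,a_1,\dots,b_{k-1},a_k$. No sequence is charged twice. The sequences with $k=0$ contribute at most $Cn\log n$.

Fix a sequence with $k\ge1$ in which the $a_i$ are distinct and the $b_i$ are distinct. Condition on the lengths $r_i$ of its links $b_i\to a_{i+1}$, and put $t_i=r_i+\dots+r_{k-1}$. If the sequence is charged, its links are tight, and so $\lambda_{a_i}>t_i$ for all $i<k$. Two estimates apply.

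First, $\theta(a_i)>t_i$ for all $i<k$. The least of the $k$ bounds given by Lemma 7 is at most their geometric mean. Success together with this event thus has probability at most

$$C^k\prod_{i<k}\exp\big(-\kappa\min(t_i,\tau)\Lambda(a_i)/k\big).$$

Second, condition further on the set of short links and their lengths. These data determine Stages 1 and 2. Each undetermined length is the larger of $\tau$ and its offset, plus an independent exponential variable of mean $n$.

For every low $z\in S$ one has $\lambda_{a_i}\le\tau+r(a_i,z)$, and the offset of this link is at most $\alpha_{a_i}$. At least $\delta n$ such links leave $a_i$, apart from any link of the sequence. Since the $a_i$ are distinct, the conditional probability that all $\lambda_{a_i}>t_i$ is at most

$$\prod_{i<k}\exp\big(-\delta(t_i-2-\alpha_{a_i})^+\big).$$

There are $s(a_i)$ choices for $b_i$. Accordingly, define

$$\Psi_k(t)=\frac1n\sum_as(a)\exp\Big(-\frac{\kappa\min(t,\tau)\Lambda(a)}k-\delta(t-2-\alpha_a)^+\Big).$$

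For $0<z\le1$ one has $e^{-z\Lambda}\le e\,(z(1+\Lambda))^{-7/8}$. Since $t^{-7/8}$ is integrable at zero, (6) gives

$$\int_0^\infty\Psi_k(t)\,dt\le\frac{Ck^{7/8}}n\sum_a\frac{s(a)(1+\alpha_a)}{(1+\Lambda(a))^{7/8}}\le Ck^{7/8}.$$

The lengths $r_i$ have joint density at most $n^{-k}$. The change of variables to $t_0>\dots>t_{k-1}>0$ has Jacobian one, and the ordering contributes a factor $1/k!$. Therefore

$$\mathbb EJ\le\Big(1+\sum_{k\ge1}\frac{C^kk^{7k/8}}{k!}\Big)\sum_a(\mathrm{ht}(a)+1).$$

The series converges, and (6) completes the proof. ∎

The principal result now follows.

**Theorem 2:** For every $\varepsilon>0$ there is a $C_\varepsilon$ such that, for all sufficiently large $n$, with probability at least $1-\varepsilon$ some optimal basis $B$ has $\sigma(B)\le C_\varepsilon\log n$.

**Proof:** Choose $m$ so that the event in Lemma 6 fails with probability at most $\varepsilon/3$. Apply Lemma 4 with $\varepsilon/3$. By Lemma 8 and Markov's inequality, $J\le Cn\log n$ outside a further event of probability $\varepsilon/3$.

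The procedure then produces levels satisfying (5) and a spanning tree of tight links, that is, an optimal basis. Root it in the first piece. Every node of $S$ is within $O(L\log n)$ links of the root. A Stage 2 path uses only short links, so it stays in one closure except possibly for its last link, and it has at most $2L$ links. Stage 3 adds $J/n$ links on average. ∎

## 5. A LOWER BOUND FOR ALL OPTIMAL BASES

Three classical facts about weighted random spanning trees are needed [11, Chapters 2 and 4]. The probability of an edge is its weight times the effective resistance between its ends. Effective resistances do not increase when weights increase. The probability that several edges are all present is at most the product of their individual probabilities.

By (1), $w(x,y)\ge d_xd_y/n$. For the product weights on the right, the resistance between $x$ and $y$ is $(1/d_x+1/d_y)\,n/\sum_zd_z$. Hence, for regular $v$ and any edge set $X$,

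$$\Pr(X\subseteq T\mid v)\le\prod_{\{x,y\}\in X}3\big(p(x,y)+p(y,x)\big).\tag{7}$$

**Lemma 9:** For every $\varepsilon>0$ there is an $A\ge1$ such that, with probability at least $1-\varepsilon$, all but $n/300$ nodes satisfy $\rho(x,x_0)\le A/2$.

**Proof:** For origins $i,i'$, let $g(i,i')$ be the maximum of $n(u_{i'}-u_i)$ over all optimal dual solutions. Since $\rho(x,x_0)$ is the largest value of $\lambda_x-\lambda_{x_0}$ permitted by (5), and zero is the smallest,

$$\rho(x,x_0)=g(o,i(x))+g(i(x),o).$$

The NAP potentials attain $g(o,i(x))$. As $u_o\ge-v_{x_0}$, it follows that

$$g(o,i(x))\le nc_{i(x),x}+\alpha_x+\alpha_{x_0}.$$

Averaged over $x$, the first term is the optimal cost, whose expectation is below $\pi^2/6$ [14]. The second has bounded expected average by (4). For regular $v$, the third has conditional mean at most $\sum_xp_x\alpha_x\le C(\sum_x\alpha_x^2/n)^{1/2}$.

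By symmetry among the origins other than $o$, the probability that $g(o,i)>A/4$ is therefore as small as desired when $A$ is large. The variable $g(i,o)$ has the same distribution as $g(o,i)$. Markov's inequality, applied to the number of exceptional nodes, completes the proof. ∎

**Theorem 3:** For every $\varepsilon>0$ there is a $\kappa_\varepsilon>0$ such that, for all sufficiently large $n$, with probability at least $1-\varepsilon$ every optimal basis $B$ has $\sigma(B)\ge\kappa_\varepsilon\log n$.

**Proof:** Write the exponential part of each link length as $\xi=\min(\xi',\xi'')$, where $\xi'$ and $\xi''$ are independent exponential variables of mean $2n$. Supply unused variables of the same kind for the tree links.

Distances computed with $\xi'$ in place of $\xi$ are at least the true distances. Since $\xi'$ has the law of $2\xi$, they are jointly dominated in distribution by twice the true distances. Let $W$ be the set of low nodes whose $\xi'$-distance to $x_0$ is at most $A$. By Lemma 9 and (4), constants can be chosen so that, with probability at least $1-\varepsilon/2$,

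$$v\text{ is regular},\qquad\sum_x\alpha_x^2\le Cn,\qquad|W|\ge n/200.\tag{8}$$

Condition on a $v$ satisfying the first two requirements. Fix a simple path of $k\le\log n$ steps. For each step, specify either that it is an edge of $T$ or that it is a nontree link in a particular direction.

When $|W|\ge n/200$, choose $\lceil n/300\rceil$ nodes of $W$ off the path, without using $\xi''$. For $x$ on the path, let $Y_x$ be the minimum of $\xi''(x,z)$ over the chosen nodes $z$. The $Y_x$ are independent exponential variables of mean at most 600. They are independent of the NAP basis, of $\xi'$, and of the lengths along the path.

Normalize the levels of any optimal basis by $\lambda_{x_0}=0$. Then all levels are nonnegative, and those on $W$ are at most $A$. By (5), $\lambda_x\le A+\alpha_x+Y_x$. A tight nontree link $x\to y$ on the path must therefore satisfy

$$\xi(x,y)\le r(x,y)=\lambda_x-\lambda_y\le A+\alpha_x+Y_x.$$

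Given $Y_x$, this has probability at most $(A+\alpha_x+Y_x)/n$. Each node is the tail of at most two links of the path, so only the first two moments of the $Y_x$ are involved.

Now use (7) and sum over the types of the steps. The probability that (8) holds and the path lies in some optimal basis is at most the product along the path of

$$K(x,y)=3\big(p(x,y)+p(y,x)\big)+\frac{C(A+\alpha_x+\alpha_y)}n.$$

The matrix $p$ has row sums 1 and column sums at most 2, so its Euclidean operator norm is at most $\sqrt2$. By (8), the norm of $K$ is bounded by a constant $C_1\ge2$. The expected number of such paths with $k$ steps is thus at most $nC_1^k$.

Take $k_0=\lfloor\log n/(2\log C_1)\rfloor$. By Markov's inequality, outside a further event of probability $o(1)$, only $o(n^2)$ pairs of nodes are within $k_0$ links of each other in any optimal basis. Every optimal basis then has mean distance at least $(1-o(1))k_0$, and $\sigma(B)$ is at least half of this. ∎

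## 6. COMPUTATIONAL CONSIDERATIONS

Theorem 1 shows that neither choosing the best root nor interchanging the leeways can bring the mean subtree size of an optimal NAP basis below $n^{1/2-o(1)}$ on these problems. Theorems 2 and 3 show that other bases for the same extreme point reduce it to order $\log n$, and no further. Given an optimal NAP basis, the construction requires only a search among the pieces and two shortest path calculations, so it runs in polynomial time.

Three limitations should be noted.

(1) The constants in the construction are far too large for practical use.

(2) The quantity $\sigma(B)$ weights all basic arcs equally, whereas a pivot rule need not do so. The results do not bound the total work of a simplex calculation, and they do not account for the particular figures in [2], which were obtained on sparse transshipment problems.

(3) Only the mean depth is controlled. The constructed basis may contain some much longer paths.

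It remains to be determined whether a rule for choosing the outgoing arc can keep the basis shallow throughout a calculation while retaining the finite convergence of the NAP algorithm.
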